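\documentclass[3p,number]{elsarticle}

\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{coro}{Corollary}
\newdefinition{defn}{Definition}
\newproof{pf}{Proof}

\def\re{{\mathbb R}}
\def\C{{\mathbb C}}
\def\N{{\mathbb N}}
\def\Z{{\mathbb Z}}
\def\Q{{\mathbb Q}}
\def\F{{\mathbb F}}
\def\ii{{\rm i}}
\def\shuffle{{\scriptscriptstyle \sqcup\hspace*{-0.05cm}\sqcup}}
\def\modcomp{\:\tilde{\circ}\,}

\begin{document}

\begin{frontmatter}

\title{Undecidability of an Infinite Radius of Convergence for a Natural Response Component
of Multivariable Fliess Operators under Output Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Every coefficient of the feedback product of two Fliess operators can be computed from the antipode of a
Fa\`{a} di Bruno type Hopf algebra, and the worst-case radius of convergence of this antipode is known.
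It is shown here that this analysis cannot be sharpened to an exact test for individual systems.
Over a fixed finitely generated field of computable real numbers, no algorithm decides whether a given
component of the closed-loop natural response has an infinite radius of convergence. This holds for
polynomial plants of bounded degree with two inputs and two outputs under integral feedback. With more
channels it holds for one fixed plant, where only an integer initial value in the controller varies and all
signals are analytic for all real time. Over the same field, it is therefore undecidable whether a given
coordinate of the solution of a polynomial initial value problem is entire. The proof encodes a Diophantine
equation in the poles of a quotient by a theta function. It uses transcendental constants, and the case of
rational coefficients is left open. Finally, for a differential axle under integral feedback, where a numerical
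fit had suggested global convergence, both outputs are proved to have a finite radius of convergence.
\end{abstract}

\end{frontmatter}

\section{Introduction}

A feedback loop formed from two Fliess operators with generating series $c$ and $d$ has a generating series
$c@d$ whose coefficients can all be computed exactly. In the multivariable case this was shown by Gray,
Duffaut Espinosa and Ebrahimi-Fard \cite{GDE_14}, who expressed $c@d$ through the antipode of a Hopf algebra.
Building on \cite{Thitsa-Gray_12}, they also found the best growth bound for this antipode that is valid for
all series with given growth constants. They point out that the bound is often pessimistic for a particular
series. For their steering example they therefore turn to a regression on the computed coefficients, in order
to judge whether the series for the natural response converges on every finite interval. This leaves a definite
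question. Can the regression be replaced by an exact procedure, at least for the simplest finitely described
systems, those whose generating series are polynomials?

This paper gives a negative answer. It has three main results. First, there is a single polynomial plant,
controlled by a bank of integrators, with the following property. If one integrator starts at the natural number
$n$, then the first output has a finite radius of convergence exactly when $n$ belongs to the halting set
(Theorem~\ref{th:fixed-plant}). Every signal in this loop is analytic on the whole real line, so finite escape
time plays no role. It follows that the finite radii have no computable upper bound. It also follows that one
can decide neither whether a given coordinate of the solution of a polynomial initial value problem is entire,
nor whether the full solution is meromorphic in the plane. Second, if the coefficients of the plant may vary,
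then two inputs and two outputs suffice for undecidability, and the same holds for the antipode itself
(Theorem~\ref{th:two-channels}). Third, the steering example of \cite{GDE_14} is settled. Contrary to what the
regression suggests, both of its outputs have a finite radius of convergence (Theorem~\ref{th:axle}).

The undecidability results carry three restrictions. The coefficients lie in a fixed finitely generated field
of computable real numbers, rather than in $\Q$. For the first result this field is generated by $\pi$, $\ln 2$
and four explicit theta constants. The convergence question concerns one designated output under zero reference
input, and the other outputs may have poles for every $n$. Finally, the property in question is convergence for
all time, not the stronger exponential bound on coefficients that defines global convergence in \cite{GDE_14}.

The closest earlier result appears to be that of Denef and Lipshitz \cite{Denef-Lipshitz_89}. For algebraic
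initial value problems over $\Q$, they showed that one cannot decide whether the radius of convergence is less
than one. Gra\c{c}a, Buescu and Campagnolo \cite{Graca-etal_08} showed that boundedness of the real interval of
existence is undecidable for polynomial differential equations. Related results concern Fourier coefficients
\cite{Buser-Scarpellini_07} and, recently, stability \cite{Korda_26,Shevchenko-etal_26}. On the positive side,
it is decidable over $\Q$ whether a coordinate of the solution vanishes identically, see \cite{Clemente_24}.
These statements do not settle the case of an infinite radius, and no earlier treatment of that case is known to
the author. A finite threshold cannot be moved to infinity by a holomorphic change of time, by Liouville's
theorem, and a simulation of a machine along the real axis does not exclude complex singularities. What is
needed is a solution whose singularities \emph{throughout the complex plane} all disappear when the machine does
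not halt. Within the theory of Fliess operators, it is known that feedback can destroy global convergence
\cite{Gray-etal_09}, and convergence for all time has been characterized in terms of coefficient growth, see
\cite[Section 2.3]{Venkatesh-Gray_21}.

The proof borrows two classical ideas. One is to test integrality with $\sin\pi x$, as Richardson did
\cite{Richardson_68}, also using the constants $\pi$ and $\ln 2$. The other is to represent a recursively
enumerable set by one exponential inequality in two unknowns, which is due to Jones and Matiyasevich
\cite{Jones-Matiyasevich_82}. The new step is to take these two unknowns to be the coordinates of a zero of a
theta function, and to carry out exact integer arithmetic on them with \emph{entire} functions that arise from
polynomial differential equations.

Section~\ref{sec:preliminaries} collects the background on Fliess operators and Diophantine sets. The theta
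function encoding is constructed in Section~\ref{sec:encoding}. In Section~\ref{sec:feedback} it is realized by
feedback loops, after which the steering example is analyzed. The last section lists some open questions.

\section{Preliminaries}
\label{sec:preliminaries}

\subsection{Fliess Operators and Natural Responses}

The notation follows \cite{GDE_14}. Let $X=\{x_0,x_1,\ldots,x_m\}$, and let $X^\ast$ be the set of words over
$X$. A series $c=\sum_{\eta\in X^\ast}(c,\eta)\eta$ with vector coefficients has components $c_i$. It is a
\emph{polynomial} if only finitely many coefficients are nonzero, and its \emph{degree} is then the largest
length of a word that occurs. The polynomials with coefficients in $\F^m$, where $\F$ is a subfield of $\re$,
are denoted by $\F^m\langle X\rangle$. The Fliess operator of $c$ is $F_c[u]=\sum_\eta (c,\eta)E_\eta[u]$, where
\[
E_\emptyset[u]=1,\qquad E_{x_i\eta}[u](t)=\int_0^t u_i(\tau)E_\eta[u](\tau)\,d\tau,\qquad u_0=1.
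\]
Products of outputs correspond to shuffle products of series \cite{Fliess_81}. Thus, if $T$ is a commutative
polynomial and $T^{\shuffle}$ denotes its evaluation in the shuffle algebra, then
\begin{equation}\label{eq:shuffle}
F_{T^{\shuffle}(e_1,\ldots,e_r)}[u]=T(F_{e_1}[u],\ldots,F_{e_r}[u]).
\end{equation}
If $T$ and the $e_j$ are polynomials over $\F$, then so is $T^{\shuffle}(e_1,\ldots,e_r)$.

A series is \emph{locally convergent} if $|(c,\eta)|\leq KM^{|\eta|}|\eta|!$ for some $K,M>0$ and all $\eta$.
In \cite{GDE_14} it is called \emph{globally convergent} if
\begin{equation}\label{eq:GC}
|(c,\eta)|\leq KM^{|\eta|},\qquad \eta\in X^\ast .
\end{equation}
The \emph{natural response} of a scalar series $e$ is the power series
\[
F_e[0](t)=\sum_{k\geq 0}(e,x_0^k)\frac{t^k}{k!},
\]
and its radius of convergence is denoted by $\rho(e)$. The number $1/\rho(e)$ is the infimum of the admissible
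local growth constants $M$ for the natural part $\sum_k (e,x_0^k)x_0^k$ of $e$. The condition $\rho(e)=\infty$
means that the natural response converges on every finite interval or, equivalently, that it is entire. It is
implied by (\ref{eq:GC}).

The feedback loop with plant $c$, controller $d$ and reference input $u$ is described by $y=F_c[v]$ and
$v=u+F_d[y]$. The letters of the controller are written $\tilde{x}_i$. The following facts about locally
convergent series are taken from \cite[Sections 2--4]{GDE_14}. There are products $\circ$ and $\modcomp$ with
$F_d\circ F_c=F_{d\circ c}$ and $F_c\circ(I+F_e)=F_{c\modcomp e}$. Each operator $I+F_e$ has an inverse
$I+F_{e^{-1}}$, where $e^{-1}$ is locally convergent and its coefficients are the values at $e$ of the antipode
of the coordinate maps. The closed loop has the locally convergent generating series
\[
c@d=c\modcomp(-d\circ c)^{-1}.
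\]
A natural response can therefore be identified by exhibiting a solution of the loop equations.

\begin{lem}\label{le:loop}
Let $c,d$ be locally convergent. Suppose $v,y$ are analytic near $t=0$ and satisfy $y=F_c[v]$ and $v=F_d[y]$.
Then the Taylor series of $v$ and $y$ are the natural responses of $(-d\circ c)^{-1}$ and $c@d$, respectively.
\end{lem}

\begin{pf}
The hypotheses give $(I+F_{-d\circ c})[v]=0$. With $e=(-d\circ c)^{-1}$, it follows for small $t\geq 0$ that
$v=(I+F_e)[0]=F_e[0]$ and $y=F_{c\modcomp e}[0]$. \qed
\end{pf}

A \emph{bank of integrators} with initial value $\alpha\in\re^m$ is the controller with components
$d_i=\alpha_i+\tilde{x}_i$. For such a controller $d\circ c=\alpha+x_0c$, which is a polynomial whenever $c$ is.

\subsection{Diophantine Sets and Coefficient Fields}

Let $\N=\{0,1,2,\ldots\}$. The source of undecidability is the theorem of Davis, Putnam, Robinson and
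Matiyasevich.

\begin{thm}{\rm\cite{Davis_73}}\label{th:DPRM}
For every recursively enumerable set $W\subseteq\N$ there are an integer $k\geq 1$ and a polynomial
$p\in\Z[n,\xi_1,\ldots,\xi_k]$ such that $n\in W$ if and only if $p(n,\xi)=0$ for some $\xi\in\N^k$.
\end{thm}

Such a pair $W,p$ is fixed from here on. Lucas' criterion will also be used: a binomial coefficient
$\binom{I}{J}$ is odd if and only if $I$ has a binary digit $1$ in every position where $J$ does.

The input to each decision problem below is a finite list of elements of a fixed finitely generated field
$\F\subset\re$, written as rational expressions in the generators. Such a field is isomorphic to a finite
extension of a rational function field over $\Q$. Hence, algorithms exist for its arithmetic and for testing
equality in it. The undecidability proved here is thus not caused by a hidden zero test for real numbers.

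\section{Theta Function Encoding of Recursively Enumerable Sets}
\label{sec:encoding}

The goal of this section is to construct a function that is generated by polynomial differential equations and
has a pole if and only if $n\in W$. Put $\lambda=\ln 2$ and
\[
\theta(t)=\frac{\sum_{j\in\Z}2^{-j^2}e^{jt}}{\sum_{j\in\Z}2^{-j^2}},\qquad
\gamma_{a,b}=b\lambda+a\pi\ii,\qquad
\Lambda=\{\gamma_{a,b}: a,b \mbox{ odd integers}\}.
\]
The function $\theta$ is entire, even and positive on $\re$, and $\theta(0)=1$. Since $e^{\gamma_{1,1}}=-2$, the
number $\omega=\theta'(\gamma_{1,1})$ is real. The basic coefficient field is
\[
\F_0=\Q\big(\pi,\lambda,\omega,\theta''(0),\theta^{(4)}(0),\theta^{(6)}(0)\big).
\]
All six generators are computable real numbers. The nome $1/2$ is chosen because it makes $\theta'/\omega$
integer valued on $\Lambda$, as the first lemma shows.

\begin{lem}\label{le:theta}
The following statements hold:
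\begin{enumerate}
\item[(1)] The zeros of $\theta$ are the points of $\Lambda$, and they are simple. In particular, $\omega\neq 0$.
\item[(2)] At $\gamma=\gamma_{a,b}\in\Lambda$ one has $\theta'(\gamma)=\pm\,\omega\,2^{(b^2-1)/4}$ and
$\theta''(\gamma)=b\,\theta'(\gamma)$.
\item[(3)] The function $L=\theta'/\theta$ satisfies $L^{(4)}=(A-12L')L''$ for some $A\in\F_0$.
\end{enumerate}
\end{lem}

\begin{pf}
(1) By the Jacobi triple product \cite[Chapter 21]{Whittaker-Watson_27}, $\theta$ is a nonzero constant multiple
of
\[
\prod_{j\geq 1}(1+2^{1-2j}e^{t})(1+2^{1-2j}e^{-t}).
\]
Its zeros are therefore simple, and they are the solutions of $e^t=-2^b$ with $b$ odd.

(2) The defining series gives $\theta(t+2\pi\ii)=\theta(t)$ and $\theta(t+2\lambda)=2e^t\theta(t)$. Hence,
$\theta'(\gamma_{a,b})$ is independent of $a$, and $\theta'(\gamma_{a,b+2})=-2^{b+1}\theta'(\gamma_{a,b})$. Since
$((b+2)^2-b^2)/4=b+1$, the first formula follows by induction in both directions from $b=1$. Next, $L$ is odd,
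has period $2\pi\ii$, and satisfies $L(t+2\lambda)=L(t)+1$. Translation by $2\gamma$ thus gives
\[
L(\gamma+s)=L(-\gamma+s)+b=b-L(\gamma-s).
\]
So the constant term in the Laurent expansion of $L$ at $\gamma$ is $b/2$. At a simple zero of $\theta$ this
term equals $\theta''(\gamma)/(2\theta'(\gamma))$, which proves the second formula.

(3) The function $P=L'$ is elliptic with periods $2\lambda$ and $2\pi\ii$. It has one pole in each period cell,
with principal part $-(t-\gamma)^{-2}$. Therefore, $P(t)=A/12-\wp(t-\gamma_{1,1})$ for a constant $A$, where
$\wp$ is the Weierstrass function with these periods. The identity $\wp'''=12\wp\wp'$ becomes
$P'''=(A-12P)P'$, which is the stated equation. As $P$ is even, $P'(0)=0$. Consequently $P''(0)\neq 0$, for
otherwise $P'$ would solve a second order linear equation with zero initial data and vanish identically. One
more differentiation gives $A=12P(0)+P^{(4)}(0)/P''(0)$. The three values of $P$ and its derivatives appearing
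here are integer polynomials in $\theta''(0)$, $\theta^{(4)}(0)$ and $\theta^{(6)}(0)$. \qed
\end{pf}

The class of functions to be used is introduced next. It is a global version of the Noetherian chains in
\cite{Gabrielov-Khovanskii_98}. The second variable will carry the parameter $n$.

\begin{defn}
A \emph{chain} is a finite tuple $z=(z_1,\ldots,z_r)$ of functions of $(t,w)\in\C^2$ such that for every $j$:
\begin{enumerate}
\item[(i)] $z_j$ is a quotient of two entire functions whose denominator has no zero on $\re^2$;
\item[(ii)] $\partial_t z_j$ and $\partial_w z_j$ belong to $\F_0[z]$;
\item[(iii)] $z_j(0,0)\in\F_0$.
\end{enumerate}
The union of the algebras $\F_0[z]$ over all chains is denoted by $\mathcal M$. The set of entire functions in
$\mathcal M$ is denoted by $\mathcal E$.
\end{defn}

The concatenation of two chains is a chain, and any element of $\F_0[z]$ can be adjoined to the chain $z$.
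Hence, $\mathcal M$ and $\mathcal E$ are $\F_0$-algebras that are closed under both partial derivatives. Their
elements are analytic on $\re^2$ and have real Taylor coefficients at the origin, so they are real on $\re^2$.
By Lemma~\ref{le:theta}(3), the tuple
\begin{equation}\label{eq:base-chain}
(t,\,w,\,\theta,\,1/\theta,\,L,\,L',\,L'',\,L''')
\end{equation}
is a chain. In particular, $t$, $w$ and all derivatives of $\theta$ lie in $\mathcal E$.

\begin{defn}
A function $\varphi(n,a,b)$, defined for $n\in\N$ and odd integers $a,b$, is \emph{interpolable} if there is an
$f\in\mathcal E$ with $f(\gamma_{a,b},n)=\varphi(n,a,b)$ for all such $n,a,b$.
\end{defn}

It is essential that $f$ be entire. For example, $\theta''/\theta'$ takes the value $b$ at $\gamma_{a,b}$, but it
has poles elsewhere, and exponentiation would turn these into essential singularities. The next lemma removes
this obstacle.

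\begin{lem}\label{le:interpolation}
The interpolable functions form an $\F_0$-algebra with the following properties:
\begin{enumerate}
\item[(1)] If $\varphi$ is interpolable, then so are $2^\varphi$ and $\sin\pi\varphi$.
\item[(2)] If $\varphi$ is interpolable and all its values are nonzero integers, then $1/\varphi$ is
interpolable.
\item[(3)] The functions $n$, $b$ and $a^2$ are interpolable.
\end{enumerate}
\end{lem}

\begin{pf}
The algebra property is inherited from $\mathcal E$. Let $f$ interpolate $\varphi$. Since $\theta$ vanishes on
$\Lambda$, one can replace $f$ by $f-f(0,0)\theta$ and so assume that $f(0,0)=0$.

(1) The functions $e^{\lambda f}$, $\sin\pi f$ and $\cos\pi f$ are entire and take the values $1,0,1$ at the
origin. Adjoining all three to a chain containing $f$ gives a chain. They therefore belong to $\mathcal E$.

(2) The function $g=f^2+\theta^2\in\mathcal E$ is positive on $\re^2$, and $g(0,0)=1$. Thus, $1/g$ can be
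adjoined to a chain containing $g$. By the proof of (1), $\sin\pi g=-\sin\pi(g-1)$ lies in $\mathcal E$. Now
observe that
\[
\iota(s)=\frac{\pi s-\sin\pi s}{\pi s^2}
\]
is an entire function of $s$ which equals $1/s$ at every nonzero integer. So $f\,\iota(g)$ is entire, and the
displayed formula shows that it belongs to $\mathcal M$. At $(\gamma_{a,b},n)$ its value is
$\varphi\,\iota(\varphi^2)=1/\varphi$.

(3) The function $w$ interpolates $n$. By Lemma~\ref{le:theta}(2), the values of $\theta'/\omega$ on $\Lambda$
are nonzero integers. Item (2) then shows that $b=\theta''(\gamma_{a,b})/\theta'(\gamma_{a,b})$ is interpolated
by some $f_b\in\mathcal E$. Finally, $-(t-\lambda f_b)^2/\pi^2$ interpolates $a^2$. \qed
\end{pf}

These operations are enough to express membership in $W$. The following lemma is a variant of the two-unknown
representation in \cite{Jones-Matiyasevich_82}. A proof is included because it is short once division is
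available. It packs all values of $p$ on a box into one integer, as in \cite{Mazzanti_02}, and then uses the
familiar devices of binary masking and of reading a binomial coefficient as a digit, see
\cite{Jones-Matiyasevich_91}.

\begin{lem}\label{le:arithmetic}
There is an integer valued interpolable function $D$ such that, for every $n\in\N$ and odd $b$, the following
are equivalent:
\begin{enumerate}
\item[(a)] $p(n,\xi)=0$ for some $\xi\in\{0,1,\ldots,b^2-1\}^k$;
\item[(b)] $D(n,a,b)<0$ for some odd $a$.
\end{enumerate}
\end{lem}

\begin{pf}
Put $\ell=b^2$. Replace the coefficients of $p^2$ by their absolute values, and let $h$ be the value of the
resulting polynomial at $(n,\ell,\ldots,\ell)$. Then $0\leq p(n,\xi)^2\leq h<2^h$ on the box
$\{0,\ldots,\ell-1\}^k$. Define $B_i=2^{(h+1)\ell^{i-1}}$ for $i=1,\ldots,k+1$, and
\[
I=B_{k+1}+\sum_{\xi}\big(p(n,\xi)^2+2^h-1\big)B_1^{\xi_1}\cdots B_k^{\xi_k},\qquad
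J=\sum_{\xi}2^hB_1^{\xi_1}\cdots B_k^{\xi_k},
\]
where $\xi$ ranges over the box.

First it is checked that $I$ and $J$ are interpolable. This is true of $\ell$, $h$, $2^h$, $B_i$ and
$1/(B_i-1)$ by Lemma~\ref{le:interpolation}. For fixed $j\geq 0$, the sum
\[
\sum_{q=0}^{\ell-1}q^js^q=\Big(s\frac{d}{ds}\Big)^j\,\frac{s^\ell-1}{s-1}
\]
is a fixed integer polynomial in $\ell$, $s$, $s^\ell$ and $1/(s-1)$. It is thus interpolable at $s=B_i$,
$i\leq k$, because $B_i^\ell=B_{i+1}$. After $p^2$ is expanded into monomials, the sums over $\xi$ factor into
sums of this kind, which proves the claim.

As $\xi$ ranges over the box, $B_1^{\xi_1}\cdots B_k^{\xi_k}$ runs once through the powers $B_1^q$ with
$0\leq q<\ell^k$. So the formulas for $I$ and $J$ are expansions in the base $B_1=2^{h+1}$, and
$1\leq J<B_{k+1}\leq I$. The digit $p(n,\xi)^2+2^h-1$ contains the binary digit of weight $2^h$ if and only if
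$p(n,\xi)\neq 0$. By Lucas' criterion, (a) holds if and only if $\binom{I}{J}$ is even.

To detect this parity, put
\[
U=2^{I+2},\qquad Q_1=U^{(I+1)^2+J+1},\qquad Q_2=U^{I+2}-U-1 .
\]
These are interpolable positive integers, and $U\geq 8$. Summing the geometric series with ratio
$(1+U^{-1})U^{-(I+1)}$ gives
\[
Q:=\frac{Q_1}{Q_2}=\sum_{i\geq 0}\sum_{j=0}^{i}\binom{i}{j}U^{(I-i)(I+1)+J-j}.
\]
The terms with $i<I$, and those with $i=I$ and $j<J$, have positive exponents and are even integers. The term
with $(i,j)=(I,J)$ is $\binom{I}{J}$. The terms with $i=I$ and $j>J$ add up to at most $2^I/U=1/4$. For
$i=I+q$ with $q\geq 1$, every exponent is at most $-q$, since $J\leq I$. The terms with $i>I$ therefore have a
positive sum not exceeding
\[
\sum_{q\geq 1}2^{I+q}U^{-q}=\frac{U}{2(U-2)}\leq\frac{2}{3}.
\]
Since $1/4+2/3<1$, the number $Q$ is not an integer, and $\lfloor Q\rfloor\equiv\binom{I}{J}\pmod 2$. Hence, (a)
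holds if and only if the unique integer between $Q$ and $Q+1$ is odd. The function
\[
D=\big(a^2Q_2^2-Q_1^2\big)\big(a^2Q_2^2-(Q_1+Q_2)^2\big)
\]
is integer valued and interpolable, and it is negative exactly when $Q<|a|<Q+1$. \qed
\end{pf}

The central construction now follows by converting the sign of $D$ into a pole.

\begin{thm}\label{th:encoding}
There are a function $Y\in\mathcal M$ and sets $\Lambda_n\subseteq\Lambda$, $n\in\N$, with the following
properties:
\begin{enumerate}
\item[(1)] If $\nu$ is an entire function equal to $n$ on $\Lambda$, then $Y(t,\nu(t))$ is meromorphic on $\C$,
its set of poles is $\Lambda_n$, and every pole is simple.
\item[(2)] For odd $b$, the set $\Lambda_n$ meets the line ${\rm Re}\,t=b\lambda$ if and only if $p(n,\cdot)$
has a zero in $\{0,\ldots,b^2-1\}^k$.
\end{enumerate}
In particular, for such $\nu$ the function $Y(t,\nu(t))$ is entire if and only if $n\notin W$.
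\end{thm}

\begin{pf}
By Lemma~\ref{le:interpolation}(1), some $f\in\mathcal E$ interpolates $\sin(\pi 2^D)$. This number is zero when
$D\geq 0$, because $2^D$ is then an integer. It is positive when $D<0$, because then $0<2^D\leq 1/2$. Put
\[
Y=f/\theta,\qquad \Lambda_n=\{\gamma_{a,b}\in\Lambda:D(n,a,b)<0\}.
\]
The numerator $f(t,\nu(t))$ is entire and equals $\sin(\pi 2^{D(n,a,b)})$ at $\gamma_{a,b}$. So (1) follows from
Lemma~\ref{le:theta}(1), and (2) is Lemma~\ref{le:arithmetic}. The boxes in (2) exhaust $\N^k$, and the last
assertion follows from Theorem~\ref{th:DPRM}. \qed
\end{pf}

\section{Convergence of the Feedback Product}
\label{sec:feedback}

Throughout this section $z=(z_1,\ldots,z_r)$ is the chain produced by the construction above, arranged so that
it contains (\ref{eq:base-chain}) and $z_1=Y$. Its entries are explicit expressions in $\theta$, its
derivatives, and the functions $\exp$, $\sin$ and $\cos$. Their values at rational points are therefore
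computable. The first theorem realizes this chain with a plant that does not depend on $n$.

\begin{thm}\label{th:fixed-plant}
For every recursively enumerable set $W\subseteq\N$ there are an integer $m$, a polynomial
$c\in\F_0^m\langle X\rangle$ and constants $\alpha_1,\ldots,\alpha_{m-1}\in\F_0$ with the following property.
Let $d^{(n)}$ be the bank of integrators with initial value $(\alpha_1,\ldots,\alpha_{m-1},n)$. Then for every
$n\in\N$
\[
\rho\big((c@d^{(n)})_1\big)=\infty\quad\Longleftrightarrow\quad n\notin W.
\]
Moreover, for zero reference input, all inputs and outputs of the plant extend meromorphically to $\C$ and have
no poles on $\re$.
\end{thm}

\begin{pf}
Let $\chi=(1-\theta)^2$. Then $\chi=1$ on $\Lambda$, and $\chi(t)=O(t^4)$ at the origin because $\theta$ is even.
Put $\nu=n\chi$ and $\zeta(t)=z(t,\nu(t))$. By property (i) of a chain, $\zeta$ is meromorphic on $\C$ with no
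real poles. By property (ii), there are vectors of polynomials $G_0,G_1,T$ over $\F_0$, independent of $n$, such
that
\begin{equation}\label{eq:zeta}
\zeta'=G_0(\zeta)+G_1(\zeta)\nu',\qquad \zeta''=T(\zeta,\nu',\nu'').
\end{equation}
Since $z$ contains (\ref{eq:base-chain}), there is also a fixed polynomial $C$ over $\F_0$ with
$\chi'''=C(\zeta)$. The vectors $\zeta(0)=z(0,0)$ and $\zeta'(0)=G_0(z(0,0))$ lie in $\F_0^r$ and do not depend
on $n$.

Take $m=r+1$. For $j=1,\ldots,r$ let $\alpha_j=\zeta_j'(0)$, and define the polynomials
\[
\hat z_j=\zeta_j(0)+x_j,\qquad q=x_m\,C^{\shuffle}(\hat z),\qquad
c_j=T_j^{\shuffle}(\hat z,\,x_0q,\,q),\qquad c_m=0.
\]
Apply the input $v=(\zeta',n)$ to the plant. Then $F_{\hat z}[v]=\zeta$, and (\ref{eq:shuffle}) gives
\[
F_q[v](t)=\int_0^t n\chi'''(\tau)\,d\tau=\nu''(t),\qquad F_{x_0q}[v]=\nu'.
\]
The plant output is therefore $y=F_c[v]=(\zeta'',0)$, and the controller returns
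$F_{d^{(n)}}[y]=(\zeta',n)=v$. By Lemma~\ref{le:loop}, the natural response of $(c@d^{(n)})_1$ is the Taylor
series of $\zeta_1''$. This function has the same set of poles as $\zeta_1=Y(t,\nu(t))$. Hence,
\begin{equation}\label{eq:radius}
\rho\big((c@d^{(n)})_1\big)=\inf\{|\gamma|:\gamma\in\Lambda_n\},
\end{equation}
and Theorem~\ref{th:encoding} completes the proof. \qed
\end{pf}

Starting the last integrator at $n$ has the same effect as starting it at zero and applying a reference step of
height $n$ in that channel. So if $W$ is the halting set, there is one fixed closed-loop system for which no
algorithm can determine the integer step heights that make the first output entire. The next corollary shows
that the first singularity can be extremely remote.

\begin{coro}
If $W$ is not recursive, then no computable function $g:\N\rightarrow\N$ satisfies
$\rho((c@d^{(n)})_1)\leq g(n)$ for all $n$ for which this radius is finite.
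\end{coro}

\begin{pf}
Suppose such a $g$ exists, and let $n\in W$. By (\ref{eq:radius}), the discrete set $\Lambda_n$ contains a point
$\gamma_{a,b}$ with $|b|\lambda\leq g(n)$. Since $\lambda^{-2}<3$, Theorem~\ref{th:encoding}(2) provides a zero
of $p(n,\cdot)$ with all entries less than $3g(n)^2$. A finite search would then decide membership in $W$. \qed
\end{pf}

The construction can also be stated without reference to feedback.

\begin{coro}
There is a polynomial vector field $G$ with integer coefficients such that neither of the following questions is
decidable for the solution of $\dot Z=G(Z)$, given an initial value with entries in $\F_0$:
\begin{enumerate}
\item[(1)] Does the first coordinate extend to an entire function?
\item[(2)] Do all coordinates extend to meromorphic functions on $\C$?
\end{enumerate}
This remains true for initial values whose solutions are known to exist for all real time.
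\end{coro}

\begin{pf}
Let $W$ be nonrecursive. In the first equation of (\ref{eq:zeta}), $\nu'=n\chi'$ is a polynomial in $n$ and
$\zeta$. Treat $n$ and the finitely many coefficients of this equation as constant state variables, and adjoin
the state $\int_0^t\zeta_1(\tau)\,d\tau$. The resulting vector field has integer coefficients, and the solution
exists on $\re$. If $n\notin W$, then $\zeta_1$ is entire and both answers are yes. If $n\in W$, then $\zeta_1$
has a simple pole. It is then not the derivative of a meromorphic function, and both answers are no. \qed
\end{pf}

The number of channels in Theorem~\ref{th:fixed-plant} is fixed but may be large. It is shown next that the
format of the steering example in \cite{GDE_14}, namely two inputs, two outputs and two integrators, is already
enough. The idea is to use one channel for a scalar differential equation satisfied by $Y$ and the other for
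the reciprocal of its separant. The point that needs care is to keep the separant away from zero at the initial
time while working in one field for all $n$.

\begin{thm}\label{th:two-channels}
There are a finitely generated field $\F_1\supseteq\F_0$ of computable real numbers and an integer $N$ such that,
with $X=\{x_0,x_1,x_2\}$, both of the following problems are undecidable:
\begin{enumerate}
\item[(1)] Given $c\in\F_1^2\langle X\rangle$ of degree at most $N$ and a bank of two integrators $d$ with
initial value in $\F_1^2$, determine whether $\rho((c@d)_1)=\infty$.
\item[(2)] Given $e\in\F_1^2\langle X\rangle$ of degree at most $N$, determine whether its composition inverse
satisfies $\rho((e^{-1})_1)=\infty$.
\end{enumerate}
\end{thm}

\begin{pf}
Let $W$ be nonrecursive. Regard $n$ and $\kappa$ for the moment as real variables, and put
\[
\psi(n,\kappa,t)=Y(t,n+\kappa\theta(t)),\qquad
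\mathcal R=\F_0\big[n,\,\kappa,\,z(t,n+\kappa\theta(t))\big].
\]
The ring $\mathcal R$ consists of analytic functions on $\re^3$, so it is an integral domain. It is finitely
generated, contains $\psi$, and is closed under $\partial_t$. The derivatives $\psi^{(j)}=\partial_t^j\psi$ are
therefore algebraically dependent over $\F_0(n,\kappa)$. Choose a nonzero polynomial
$P\in\F_0[n,\kappa,s_0,\ldots,s_l]$ with
\begin{equation}\label{eq:ADE}
P(n,\kappa,\psi,\psi',\ldots,\psi^{(l)})\equiv 0,
\end{equation}
where first $l$ and then the degree in $s_l$ are minimal. This degree is positive, since $l$ is minimal and
$n,\kappa$ are algebraically independent. Let $P_l=\partial P/\partial s_l$. By minimality of the degree, the
function
\[
\sigma(n,\kappa,t)=P_l(n,\kappa,\psi,\ldots,\psi^{(l)})\in\mathcal R
\]
is not identically zero.

The map $(n,w,t)\mapsto(n,(w-n)/\theta(t),t)$ is a homeomorphism of $\re^3$. By continuity there are rational
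numbers $t_0,w_0$ such that, with $\kappa_n=(w_0-n)/\theta(t_0)$, the function $n\mapsto\sigma(n,\kappa_n,t_0)$
is not identically zero on $\re$. Let
\[
\F_1=\F_0\big(z_1(t_0,w_0),\ldots,z_r(t_0,w_0)\big).
\]
This field contains $\theta(t_0)$. Because $n+\kappa_n\theta(t_0)=w_0$ for every $n$, the value at
$(n,\kappa_n,t_0)$ of any element of $\mathcal R$ is a polynomial in $n$ over $\F_1$. In particular, there is an
$n_0$ such that $\sigma(n,\kappa_n,t_0)\neq 0$ for all $n\geq n_0$.

Fix a natural number $n\geq n_0$, and define near $t=0$
\[
f(t)=\psi(n,\kappa_n,t_0+t),\qquad g(t)=1/\sigma(n,\kappa_n,t_0+t).
\]
Differentiating (\ref{eq:ADE}) and the definition of $g$ gives
\[
f^{(l+1)}=-g\sum_{j=0}^{l-1}\frac{\partial P}{\partial s_j}f^{(j+1)},\qquad
g'=-g^2\sum_{j=0}^{l}\frac{\partial P_l}{\partial s_j}f^{(j+1)},
\]
with the partial derivatives evaluated at $(n,\kappa_n,f,\ldots,f^{(l)})$. After the first equation is
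substituted into the second, these form a polynomial system for $(f,\ldots,f^{(l)},g)$. One more differentiation
yields
\[
(f^{(l+2)},g'')=T_n(f,\ldots,f^{(l)},g),
\]
where $T_n$ is a pair of polynomials whose coefficients are fixed polynomials in $n$ over $\F_1$. Put
\[
\hat f_l=f^{(l)}(0)+x_1,\qquad
\hat f_j=f^{(j)}(0)+x_0\hat f_{j+1}\;\;(0\leq j<l),\qquad
\hat g=g(0)+x_2,
\]
and $c=T_n^{\shuffle}(\hat f_0,\ldots,\hat f_l,\hat g)$. Let $v=(f^{(l+1)},g')$, let $d$ be the bank of
integrators with initial value $v(0)$, and let $e=-d\circ c=-v(0)-x_0c$. The degrees of $c$ and $e$ have a bound
$N$ independent of $n$. The coefficients of $c$, $d$ and $e$ are the values at $n$ of finitely many fixed
rational functions over $\F_1$, so they can be computed from $n$.

By construction, $F_{\hat f_j}[v]=f^{(j)}$ and $F_{\hat g}[v]=g$. Hence, $F_c[v]=v'$ and $F_d[v']=v$. By
Lemma~\ref{le:loop}, the natural responses of $(c@d)_1$ and $(e^{-1})_1$ are the Taylor series of $f^{(l+2)}$
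and $f^{(l+1)}$. The entire function $n+\kappa_n\theta$ equals $n$ on $\Lambda$, so Theorem~\ref{th:encoding}
shows that $f$ is entire if and only if $n\notin W$. An algorithm for either problem would thus decide
membership in $W$ for all $n\geq n_0$, which is impossible. \qed
\end{pf}

These theorems do not prevent individual systems from being analyzed. The section ends with the system that
motivated the question, the differential axle of \cite[Section 4]{GDE_14}. Here $c$ is the generating series of
\[
y_1'=v_1\cos\phi,\qquad y_2'=v_1\sin\phi,\qquad \phi'=v_2,\qquad y_1(0)=y_2(0)=\phi(0)=0,
\]
and the controller has components $d_i=\alpha_i+k_i\tilde{x}_i$. For $\alpha=(4,20)$ and $(k_1,k_2)=(2,10)$, the
regressions in \cite{GDE_14} favor the growth rate (\ref{eq:GC}) for both $(-d\circ c)^{-1}$ and the natural
part of $c@d$. It is noted there that global convergence of the former would make the natural response converge
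on every finite interval. The next theorem shows that this does not happen. No theorem of \cite{GDE_14} is
affected.

The proof uses the following standard facts of Nevanlinna theory \cite[Chapters 1--3]{Hayman_64}. As usual,
$S(r,f)$ denotes a quantity that is $o(T(r,f))$ as $r\to\infty$ outside a set of finite measure. If $f$ is
transcendental and entire, then $m(r,f^{(j)}/f)=S(r,f)$, and so $T(r,f^{(j)})\leq T(r,f)+S(r,f)$. For such $f$
and three distinct complex numbers $a_j$, the second main theorem gives
$2T(r,f)\leq\sum_{j}\overline N(r,1/(f-a_j))+S(r,f)$. Finally, the characteristic of a rational expression in
meromorphic functions $f_1,\ldots,f_q$ is $O(1+\sum_jT(r,f_j))$.

\begin{thm}\label{th:axle}
For the differential axle with $\alpha_1,\alpha_2,k_1,k_2$ all nonzero, and for $i=1,2$,
\[
\rho\big((c@d)_i\big)=\rho\big(((-d\circ c)^{-1})_i\big)<\infty .
\]
In particular, no component of the natural part of $c@d$ or of $(-d\circ c)^{-1}$ satisfies (\ref{eq:GC}).
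\end{thm}

\begin{pf}
For zero reference input $v_i'=k_iy_i$, so the two radii agree by Lemma~\ref{le:loop}. With $v=v_1$, the loop
equations give $\phi''=k_2y_2$ and
\begin{equation}\label{eq:axle}
v''=k_1v\cos\phi,\qquad \phi'''=k_2v\sin\phi .
\end{equation}
Since $v(0)=\alpha_1$ and $\phi'(0)=\alpha_2$, the function $v$ is not identically zero and $\phi$ is not
constant.

Suppose first that $y_2$ is entire. Then $\phi$ is entire, and so is $v$, as it solves a linear equation with
entire coefficients. By (\ref{eq:axle}), $\phi'''$ is not identically zero and vanishes wherever
$\phi\in\pi\Z$. This is impossible for a nonconstant polynomial $\phi$, because there are infinitely many such
points. If $\phi$ is transcendental, then the second main theorem with the values $0,\pi,2\pi$ gives
\[
2T(r,\phi)\leq N(r,1/\phi''')+S(r,\phi)\leq T(r,\phi''')+S(r,\phi)\leq T(r,\phi)+S(r,\phi),
\]
which is a contradiction.

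Suppose next that $y_1$ is entire, so that $v$ is entire. Then $w=v''/(k_1v)$ is meromorphic on $\C$ with poles
of order at most two. Near the origin it equals the nonconstant function $\cos\phi$. The meromorphic function
$\Phi=(w')^2/(1-w^2)$ equals $(\phi')^2$ near the origin. Multiplying the second equation of (\ref{eq:axle}) by
$\phi'$ gives, first near the origin and then on all of $\C$,
\begin{equation}\label{eq:Phi}
\frac{\Phi''}{2}-\frac{(\Phi')^2}{4\Phi}=-k_2vw'.
\end{equation}
If $w$ had a pole of order $j\in\{1,2\}$ at $t_1$, then $\Phi$ would have the leading term $-j^2(t-t_1)^{-2}$
there. The left side of (\ref{eq:Phi}) would have the leading term $-2j^2(t-t_1)^{-4}$, whereas the right side
has a pole of order at most three. So $w$ is entire. If $v$ were a polynomial, then $w$ would tend to zero at
infinity and vanish identically, contrary to $w(0)=1$. Thus, $v$ is transcendental, and
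$T(r,w)=m(r,w)=S(r,v)$. The same estimate then holds for every derivative of $w$. But (\ref{eq:Phi}) expresses
$v$ rationally in $w,w',w'',w'''$. Hence, $T(r,v)=S(r,v)$, which is again a contradiction. \qed
\end{pf}

\section{Conclusions}

The worst-case convergence theory of the feedback product cannot be refined into an algorithm that recognizes an
infinite radius of convergence for a given component of the natural response. Over a fixed finitely generated
field of computable reals, this is impossible already for polynomial plants with two channels under integral
feedback. For the differential axle the radius was shown to be finite, although the computed coefficients had
pointed the other way.

Several variants are not settled here. The construction needs transcendental constants, so it does not cover
rational coefficients. It relies on internal signals with complex poles, so it does not cover single-input,
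single-output polynomial loops or the question of whether all outputs are entire simultaneously. It also does
not determine whether the exponential bound (\ref{eq:GC}) is decidable for the closed-loop series.

\end{document}
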